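# When Is Addition Enough? A Sharp Threshold for the Weak Relational Weisfeiler–Leman Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** CompGCNs that combine vertex and relation features by addition or concatenation are less expressive than R-GCNs, yet the choice of composition made no measurable difference on standard benchmarks. We ask whether the separation occurs on a typical graph, and answer this for random graphs with $r$ relations and average degree $d$. There is a critical degree $d_r$. Below it, every R-GCN is reproduced exactly, at all but an arbitrarily small fraction of the vertices, by an additive CompGCN that never returns a wrong value. Above it, this fails for a two-layer R-GCN, regardless of the depth of the CompGCN. We prove that $d_r^2/r\to\min_{x>0}x/(1-e^{-x})^4=3.5089\ldots$, and that for large $r$ the failure affects almost every vertex. For $1<d<d_r$, reproducing $t$ layers takes $\big(1+\frac{\ln d}{2\ln(r/d)}\big)t\pm O(1)$ layers. Finally, for large $r$, allowing errors, vertex identifiers, and global readouts cannot move the threshold for $d^2/r$ beyond $e^2$.

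## 1 Introduction

The Weisfeiler–Leman test characterizes which vertices a message-passing network can tell apart (Morris et al., 2019; Xu et al., 2019). Barceló et al. (2022) extended this characterization to multi-relational graphs. They showed that R-GCN (Schlichtkrull et al., 2018) matches a relational version of the test, the 1-RWL, and so does CompGCN (Vashishth et al., 2020) with multiplicative composition. With addition or concatenation, CompGCN only matches a *weak* test. This test knows how many edges of each relation meet a vertex, but not which edge carries which relation.

Their separating example has four vertices, and their experiments found no significant difference between addition and multiplication. This raises the question of how much the weak test loses on a typical graph. It may well lose little, because relation counts constrain each other. If two adjacent vertices have only one relation in common, their edge must carry it. This uses up one occurrence of the relation at both ends, which may force further edges. The question is whether such deductions eventually recover almost everything.

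**Present Work.** We settle this for sparse random graphs with $r$ equally likely relations and average degree $d$.

- For every $r\ge2$, there is a critical degree $d_r$. Below it, boundedly many iterations of the weak test determine the 1-RWL color of almost every vertex. Above it, no number of iterations does so, even one that grows with the graph (Theorem 2).
- We show that $d_r=(1.8732\ldots+o(1))\sqrt r$, and that for large $r$ the transition is from almost all vertices to almost none (Theorem 3).
- Below the threshold, we determine the necessary depth up to an additive constant (Theorem 4).
- The scale $\sqrt r$ persists for networks that may err and that see the entire underlying graph (Theorem 5).

Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Preliminaries

Let $[r]=\{1,\dots,r\}$, and write $\{\!\{\cdot\}\!\}$ for multisets. A *multi-relational graph* consists of a finite vertex set and $r\geq 2$ sets of undirected edges, called relations. Vertices are unlabeled. We write $N_i(v)$ for the neighbors of $v$ in relation $i$, and $N(v)$ for all its neighbors. The *palette* of $v$ is $\mathsf{pal}(v)=(|N_1(v)|,\dots,|N_r(v)|)$.

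**The Two Tests.** Starting from a constant coloring, the 1-RWL and the weak test compute

$$
\begin{aligned}
C_{\mathsf R}^{(t)}(v)&=\Big(C_{\mathsf R}^{(t-1)}(v),\ \{\!\{(C_{\mathsf R}^{(t-1)}(u),i)\mid i\in[r],\,u\in N_i(v)\}\!\}\Big),\\
C_{\mathsf{WR}}^{(t)}(v)&=\Big(C_{\mathsf{WR}}^{(t-1)}(v),\ \{\!\{C_{\mathsf{WR}}^{(t-1)}(u)\mid i\in[r],\,u\in N_i(v)\}\!\},\ \mathsf{pal}(v)\Big).
\end{aligned}
$$

We keep colors as nested tuples, so that they can be compared across graphs. After one iteration, both colors encode just the palette.

**The Two Architectures.** Starting from constant features, a layer computes

$$
h_v\ \leftarrow\ \mathsf{ReLU}\Big(h_vW_0+\sum_{i\in[r]}\sum_{u\in N_i(v)}m_i(h_u)+b\Big).
$$

An R-GCN uses $m_i(h)=hW_i$, and a CompGCN uses $m_i(h)=\phi(h,z_i)W_1$. We call a CompGCN *additive* if $\phi$ is summation or concatenation. After $t$ layers, the features of an R-GCN are a function of $C_{\mathsf R}^{(t)}$, and those of an additive CompGCN are a function of $C_{\mathsf{WR}}^{(t)}$ (Barceló et al., 2022, Theorems 1 and 4). This holds for any activation function, and hence so do our lower bounds.

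**Random Graphs.** In $G(n,d,r)$, each pair in $[n]$ is an edge independently with probability $d/n$, and each edge $e$ receives an independent uniform relation $\sigma(e)\in[r]$. The parameters $d$ and $r$ stay fixed as $n\to\infty$. Any limit in $r$ is taken afterwards.

Neighborhoods of fixed radius converge in distribution to those of the Galton–Watson tree $\mathcal T_d$, which has Poisson$(d)$ offspring and independent uniform relations. Its survival probability $\theta(d)$ is the largest solution of $\theta=1-e^{-d\theta}$. This is also the limiting fraction of vertices in the giant component.

## 3 The Critical Degree

Let $T\ge t$. A vertex $v$ is **$(T,t)$-determined** if, for every multi-relational graph $H$ and every vertex $w$ of $H$,

$$
C_{\mathsf{WR}}^{(T)}(w)=C_{\mathsf{WR}}^{(T)}(v)\ \Longrightarrow\ C_{\mathsf R}^{(t)}(w)=C_{\mathsf R}^{(t)}(v).
$$

It is **$t$-determined** if this holds for some $T$. Thus, at a determined vertex, the weak test makes every distinction that $t$ iterations of the 1-RWL make. As in the theorem of Babai et al. (1980), we will compare a random object with *all* others.

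The definition has a direct meaning for networks. An additive CompGCN followed by a linear map *emulates* an R-GCN if, at each vertex $v$ of each graph, it outputs either $(1,h_v)$, where $h_v$ is the R-GCN's feature, or zero. In the latter case it *abstains*.

**Proposition 1.** *Let $T\ge t\ge 1$.*

- *Let $X$ be a finite set of colors $C_{\mathsf{WR}}^{(T)}(v)$ of $(T,t)$-determined vertices. Every $t$-layer R-GCN has a $T$-layer emulator that abstains only at vertices whose color is not in $X$.*
- *Let $Y$ be a finite set of colors $C_{\mathsf R}^{(t)}(v)$. There is a $t$-layer R-GCN all of whose emulators abstain at every vertex that has its color in $Y$ and is not $t$-determined.*

By local convergence, finite sets of colors that do not depend on $n$ cover all but an arbitrarily small expected fraction of the vertices of $G(n,d,r)$. It therefore suffices to study the probability of being determined.

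**Theorem 2.** *For every $r\ge2$, there is a number $d_r$ such that a uniformly random vertex $v$ of $G(n,d,r)$ satisfies the following.*

- *If $d<d_r$, then for every $t$,*
$$\lim_{T\to\infty}\lim_{n\to\infty}\Pr[v\text{ is }(T,t)\text{-determined}]=1.$$
- *If $d>d_r$, then*
$$\limsup_{n\to\infty}\Pr[v\text{ is }2\text{-determined}]<1.$$

*Moreover, $\sqrt{r+1/4}-1/2\le d_r\le r$ and $d_2=2$.*

The second item places no bound on $T$, so it does not follow from local convergence. It says that a positive fraction of the vertices have, for each $T$, a counterexample $(H,w)$. Our main result locates the threshold.

**Theorem 3.** *Let $c_*=\min_{x>0}x/(1-e^{-x})^4=3.5089\ldots$. Then*

$$\lim_{r\to\infty}d_r^2/r=c_*.$$

*Moreover, if $d=\sqrt{cr}$ for a fixed $c>c_*$, then*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\Pr[v\text{ is }2\text{-determined}]=0.$$

**Relationship to the Benchmarks.** By the dataset statistics of Barceló et al. (2022), the ratio $d^2/r$ is about $1.1$ for AIFB and $0.4$ for AM. Both values lie well below $c_*$. This is consistent with their experiments, but it is only suggestive, since neither dataset is a uniform random graph.

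## 4 The Roles of Depth and Errors

Below the threshold, additive composition costs depth. Write $\pi(T,t)=\lim_n\Pr[v\text{ is }(T,t)\text{-determined}]$.

**Theorem 4.** *Let $1<d<d_r$ and*

$$\alpha=1+\frac{\ln d}{2\ln(r/d)}.$$

*For every $\delta>0$, there is $A=A(d,r,\delta)$ such that for all $T\ge t\ge2$:*

- *If $T\ge\alpha t+A$, then $\pi(T,t)\ge1-\delta$.*
- *If $T\le\alpha t-A$, then $\pi(T,t)\le1-\theta(d)+\delta$.*

The term $1-\theta(d)$ is the fraction of vertices outside the giant component. For $d=\sqrt{cr}$ with $c<c_*$, the factor $\alpha$ tends to $3/2$ as $r\to\infty$. At this scale, the cost therefore jumps from three layers for every two to impossibility.

**Networks That May Err.** Emulators never return a wrong value, and a network that guesses might do better. However, the features of an additive CompGCN depend on the relations only through the underlying graph and the palettes. This remains true with vertex identifiers, random features, and global readouts. The next result covers all these extensions.

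**Theorem 5.** *Let $d=\sqrt{cr}$ for a fixed $c>e^2$, and let $q(c)\in(0,1)$ solve $q\ln(1+c/q)=\ln c-2$. Consider any procedure that receives the underlying graph of $G(n,d,r)$ and all palettes, and guesses $C_{\mathsf R}^{(2)}(v)$ for each $v$. Its expected fraction of wrong guesses is at least $q(c)-o(1)$, as $n\to\infty$ and then $r\to\infty$. Moreover, $q(c)\to1$ as $c\to\infty$.*

## 5 Conclusion

On sparse random graphs with many relations, additive composition can replace relation-specific weights precisely when there are more than about $d^2/3.51$ relations, and the price is an explicit factor in depth. For networks that may err, we have only located the critical value of $d^2/r$ between $c_*$ and $e^2$. Its exact value remains open, as does the effect of skewed degrees and relation frequencies.

## References

- U. Adomaityte, A. Toshniwal, G. Sicuro, L. Zdeborová. Planted matching problems on random hypergraphs. arXiv:2209.03423, 2022.
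- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- P. Balister, B. Bollobás, B. Narayanan. Reconstructing random jigsaws. arXiv:1707.04730, 2017.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391, 2023.
- P. Barceló, M. Galkin, C. Morris, M. Romero. Weisfeiler and Leman go relational. arXiv:2211.17113, 2022.
- C. Bentz, M.-C. Costa, C. Picouleau, B. Ries, D. de Werra. Degree-constrained edge partitioning in graphs arising from discrete tomography. *J. Graph Algorithms Appl.*, 2009.
- O. Cooley, J. Lee, J. B. Ravelomanana. Warning Propagation: stability and subcriticality. arXiv:2111.15577, 2021.
- X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. arXiv:2302.02209, 2023.
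- S. Janson, T. Łuczak, T. Turova, T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 2012.
- T. Johnston, G. Kronenberg, A. Roberts, A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.
- R. Karp. The transitive closure of a random digraph. *Random Struct. Algorithms*, 1990.
- H. Kesten, B. Stigum. A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- O. Riordan. The $k$-core and branching processes. *Combin. Probab. Comput.*, 2008.
- G. Scalia-Tomba. Asymptotic final-size distribution for some chain-binomial processes. *Adv. Appl. Probab.*, 1985.
- M. Schlichtkrull et al. Modeling relational data with graph convolutional networks. *ESWC*, 2018.
- G. Sicuro, L. Zdeborová. The planted $k$-factor problem. *J. Phys. A*, 2021.
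- S. Vashishth, S. Sanyal, V. Nitin, P. Talukdar. Composition-based multi-relational graph convolutional networks. *ICLR*, 2020.
- L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Related Work

**Relational GNNs.** The weak test and its separation from the 1-RWL are due to Barceló et al. (2022). Huang et al. (2023) developed the theory for link prediction. These results concern the worst case. Baranwal et al. (2023) study optimal message passing on sparse random graphs with one relation. We know of no earlier average-case comparison of the two relational tests.

**Recovering Edge Colors.** Finding an edge coloring with prescribed palettes is a problem of discrete tomography (Bentz et al., 2009). Johnston et al. (2022, Lemma 4.1) reconstruct an edge-colored graph from its palettes when edges of equal color always intersect. In our model, that condition requires on the order of $n^2$ relations. In random jigsaws (Balister et al., 2017), the order of the colors around each vertex is known and the positions of the vertices are hidden, which is the reverse of our situation.

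**Planted Matchings.** Our problem resembles the recovery of a perfect matching in the hypergraph of triples $\{uv,(u,i),(v,i)\}$, where relation $i$ occurs at both ends of the edge $uv$. For matchings planted in Erdős–Rényi 3-uniform hypergraphs, Adomaityte et al. (2022, Equation 6) derived the pruning equation $p=1-e^{-cp^4}$, which also defines our constant $c_*$. Villani and Yang (2026) prove peeling guarantees for the $k$-partite model, and information-theoretic bounds near $e^{k-1}$. For $r=2$, the obstructions are alternating paths, as for planted factors (Sicuro and Zdeborová, 2021). Our triples are strongly dependent and palettes contain repetitions, so these results do not apply directly, and our proofs do not use them.

**Unboundedly Many Iterations.** Passing from a recursion on a tree to its final state on a finite random graph is the main difficulty in Riordan's (2008) treatment of the $k$-core. We borrow from it the comparison with a slightly smaller degree. Cooley et al. (2021) prove a general transfer theorem, assuming that the recursion is a contraction near its fixed point. Lemma 9 uses monotonicity, exchangeability, and a repair step instead, which lets us treat every $d>d_r$.

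## B Missing Proofs in Section 3

### B.1 Networks

*Proof of Proposition 1.* We claim that, for either test and any finite set of colors of iteration $s$, the corresponding architecture has an $s$-layer network whose features linearly span the indicators of these colors on all graphs. This is trivial for $s=0$.

Let $\chi$ be a weak color of iteration $s$. Form a vector $x(v)$ of nonnegative integers from the following data:

- the indicator that $v$ has the previous color prescribed by $\chi$;
- the number of neighbors, with multiplicity, of each color occurring in the multiset of $\chi$;
- the palette of $v$.

The palette fixes the total number of neighbors. Hence $v$ has color $\chi$ exactly when $x(v)$ equals a specific vector $x_\chi$.

Choose $\gamma$ with positive, rationally independent entries. On nonnegative integer vectors, $x\mapsto\gamma\cdot x$ is injective with discrete range. After scaling $\gamma$, the number $z=\gamma\cdot(x(v)-x_\chi)$ thus satisfies $|z|\ge1$ unless $x(v)=x_\chi$. The indicator of $\chi$ is then

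$$\mathsf{ReLU}(z+1)-2\,\mathsf{ReLU}(z)+\mathsf{ReLU}(z-1).$$

By induction, an additive layer can compute these three features. To obtain the palette, take the $z_i$ to be unit vectors, placed in the case of summation in $r$ coordinates where all vertex features are kept zero. For an R-GCN, count neighbors separately for each relation, and keep a constant coordinate to obtain the palette. This proves the claim.

For the first item, each color in $X$ determines the R-GCN's feature. So the desired output is a linear function of the indicators of $X$.

For the second item, take the R-GCN that the claim provides for $Y$. Suppose that $v$ has its color in $Y$ and is not $t$-determined. For each depth, some vertex has the same weak color as $v$ and a different R-GCN feature. An emulator of that depth gives both vertices the same output, so it must abstain. ∎

### B.2 Retypings and Exchange Digraphs

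Let $U_T(v)$ be the tree of non-backtracking walks of length at most $T$ from $v$. Here, a pair lying in several relations counts as parallel edges, so each tree edge has one relation. A *retyping* of $U_T(v)$ is an assignment of relations to its edges that preserves the palettes of all vertices of depth less than $T$. The following adapts the classical argument for universal covers (Angluin, 1980).

**Lemma 6.** *A vertex $v$ is $(T,t)$-determined if and only if no retyping of $U_T(v)$ changes the color $C_{\mathsf R}^{(t)}$ of the root.*

*Proof.* By induction on $s$, a tree vertex of depth at most $T-s$ has the same colors in iteration $s$ as the endpoint of its walk, and retyping does not change its weak color in iteration $s$. So a retyping that changes $C_{\mathsf R}^{(t)}$ at the root is a counterexample $H$.

Conversely, let $C_{\mathsf{WR}}^{(T)}(v)=C_{\mathsf{WR}}^{(T)}(w)$. We match $U_T(v)$ with $U_T(w)$ level by level, so that matched vertices of depth $\ell$ agree in $C_{\mathsf{WR}}^{(T-\ell)}$. For $\ell<T$, two such vertices have the same palette and the same multiset of neighboring colors of iteration $T-\ell-1$. Their parents contribute equal elements to these multisets, so their children can be matched. Hence $U_T(w)$ is isomorphic to a retyping of $U_T(v)$. ∎

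In particular, $\pi(T,t)$ exists and equals the corresponding probability for the root of $\mathcal T_d$.

We describe retypings by messages. Let $\mathcal P$ be the finite set of preorders on $[r]$, ordered by inclusion. A multiset of pairs $(a,Q)\in[r]\times\mathcal P$ defines an *exchange digraph* on $[r]$. It has an arc $a\to b$, for $a\ne b$, whenever some pair $(a,Q)$ satisfies $(b,a)\in Q$. Let $\Psi$ map the multiset to the reachability preorder of this digraph.

On a graph with one relation per edge, set $Q_0(u\to v)=[r]^2$ and

$$
Q_{s+1}(u\to v)=\Psi\big(\{\!\{(\sigma(uw),Q_s(w\to u))\mid w\in N(u)\setminus\{v\}\}\!\}\big).
$$

Define $Q_s(u)$ in the same way, with no neighbor omitted. Thus $Q_s(u\to v)=Q_s(u)$ if $v\notin N(u)$. Since $\Psi$ is monotone, *messages decrease with $s$ and increase when edges are added*. Their limits are denoted by $Q_\infty$.

The *list* of an edge $uv$ is

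$$L_s(u\to v)=\{b\mid(b,\sigma(uv))\in Q_s(u\to v)\}.$$

An arc $a\to b$ thus means that some incoming edge of relation $a$ has $b$ on its list. In a rooted tree, $Q_s^\uparrow(u)$ and $L_s(u)$ refer to the message from $u$ to its parent, and $Q_s^\uparrow=Q_s$ at the root. A preorder is *cyclic* if it is not antisymmetric. For a reachability preorder, this means that the digraph has a directed cycle.

**Lemma 7.** *The following hold in $U_T(v)$.*

1. *Let $u$ have depth $\ell\ge1$. Then $b\in L_{T-\ell}(u)$ if and only if one can give the parent edge of $u$ relation $b$, and reassign the edges below $u$, while preserving the palettes of all vertices of depth less than $T$ in the subtree of $u$.*
2. *If $Q^\uparrow_{T-\ell}(u)$ is not cyclic for any vertex $u$ of any depth $\ell\le t-2$, then $v$ is $(T,t)$-determined.*

*Moreover, the following holds in the graph itself.*

3. *If $Q_\infty(v)$ is cyclic and the neighbors of $v$ have pairwise distinct palettes, then $v$ is not $2$-determined.*

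*Proof.* For each changed edge at a vertex, draw an arc from its old relation to its new one. The palette is preserved exactly when these arcs decompose into directed cycles.

(1) We use induction from the leaves, where the case $\ell=T$ is trivial. Changing the parent edge from $a$ to $b\ne a$ requires a path from $b$ to $a$ in the exchange digraph of the children. Conversely, the arcs of a simple path have distinct tails. So they come from distinct children and can be realized simultaneously.

(2) Consider a retyping, and proceed from the root downwards. Suppose that $u$ has depth at most $t-2$ and that its parent edge, if any, is unchanged. By (1), a change among its child edges would give a cycle in its exchange digraph. Hence all edges down to depth $t-1$ are unchanged. The palettes at depth $t-1$ then fix the next level up to isomorphism, and Lemma 6 applies.

(3) For each $T\ge2$, the root of $U_T(v)$ has the cyclic preorder $Q_T(v)\supseteq Q_\infty(v)$. By (1), a simple cycle in its exchange digraph gives a retyping that changes an edge at the root. This changes the multiset $\{\!\{(\mathsf{pal}(w),\sigma(vw))\mid w\in N(v)\}\!\}$, and hence the color $C_{\mathsf R}^{(2)}$. ∎

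### B.3 The Recursion on the Tree

Let $o$ be the root of $\mathcal T_d$. Put

$$y_s=\Pr[(2,1)\in Q_s(o)],\qquad\mu_s=d\,y_s,\qquad y(d)=\lim_{s\to\infty}y_s.$$

By symmetry, any pair of distinct relations gives the same value $y_s$. Let $\nu_d$ be the law of $Q_\infty(o)$. It is a fixed point: applying $\Psi$ to Poisson$(d)$ many independent pairs $(a,Q)$, with $a$ uniform and $Q\sim\nu_d$ independent of $a$, again gives the law $\nu_d$. By monotonicity, $y(d)$ is nondecreasing in $d$. We define

$$d_r=\sup\{d\mid y(d)=0\}.$$

**Lemma 8.** *We have $\mu_1\le d^2/r$ and $\Pr[Q_{s+1}(o)\text{ is cyclic}]\le4\mu_s^2$. Further,*

$$
d\,(1-e^{-\mu_s/r})\ \le\ \mu_{s+1}\ \le\ \frac dr\cdot\frac{\mu_s}{1-\mu_s},\tag{1}
$$

*where the upper bound assumes $\mu_s<1$, and the lower bound is an equality for $r=2$.*

*Proof.* In the digraph defining $Q_{s+1}(o)$, each arc is present with probability $1-e^{-\mu_s/r}\le\mu_s/r$. By Poisson splitting, arcs with distinct tails are independent.

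The arc $2\to1$ gives the lower bound, and it is the only possible path if $r=2$. There are at most $r^{k-1}$ simple paths of length $k$ from $2$ to $1$, and summing over $k$ gives the upper bound.

Similarly, a cycle exists with probability at most $\sum_{k\ge2}\mu_s^k/k\le\mu_s^2$ if $\mu_s\le1/2$. Otherwise, the claimed bound is trivial. Finally, a path starting at $2$ needs a child edge of relation $2$, so $y_1\le d/r$. ∎

*Proof of Theorem 2, except for the second item.* Lemmas 7(2) and 8 give

$$
1-\pi(T,t)\le4\sum_{\ell=0}^{t-2}d^\ell\mu_{T-\ell-1}^2.\tag{2}
$$

If $d<d_r$, then $\mu_s\to0$, which proves the first item.

The sequence $\mu_s$ is nonincreasing. So by (1), it decays geometrically once $\mu_s<1-d/r$. This holds for $s=1$ if $d^2+d<r$, which gives the lower bound on $d_r$. Starting from $y_0=1$, the lower bound in (1) gives $y(d)\ge\theta(d/r)$, with equality for $r=2$. Hence $d_r\le r$ and $d_2=2$. ∎

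### B.4 Unboundedly Many Iterations

Let $G_m$ be the subgraph of $G(n,d,r)$ induced by $[m]$. An *up-set* is a subset of $\mathcal P$ that is closed under passing to larger preorders.

**Lemma 9.** *Let $d_r<d'<d$, let $\beta=d'/d<\lambda\le1$, and write $\nu=\nu_{d'}$. With probability tending to one, for every up-set $\mathcal U$, at least $\beta\nu(\mathcal U)n$ vertices $u$ of $G_{\lfloor\lambda n\rfloor}$ satisfy $Q_\infty(u)\in\mathcal U$ in that graph.*

*Proof.* We first show that the messages stay large for linearly many iterations. Many of these iterations change only boundedly many messages, and the remaining vertices will undo all changes in one of them.

Fix $\beta<\beta_1<\beta_2<\lambda$, and let $M=\lfloor\beta_2n\rfloor$. Call $G_m$ *$s$-good* if, for every up-set $\mathcal U$, at least $\beta\nu(\mathcal U)n$ of its vertices satisfy $Q_s(u)\in\mathcal U$ in $G_m$. For $m\ge\beta n$, the graph $G_m$ is $0$-good. Let

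$$S_m=\sup\{s\mid G_m\text{ is }s\text{-good}\}.$$

This is an isomorphism invariant of $G_m$, and it is nondecreasing in $m$.

*Step 1: Adding vertices increases $S_m$.* We claim that there is a constant $A$ such that, for every fixed $k$, all large $n$, and $\beta_1n\le m\le n-k$,

$$
\Pr[S_{m+k}=S_m<\infty]\le A/k.\tag{3}
$$

Choose $\kappa>0$ such that $\beta_1(\nu(\mathcal U)-2\kappa)\ge\beta\nu(\mathcal U)$ whenever $\nu(\mathcal U)>0$. Condition on $G_m$, and suppose that $s=S_m<\infty$. For each of the $k$ new vertices $x$, monotonicity shows that $Q_{s+1}(x)$ in $G_{m+k}$ contains

$$
Z_x=\Psi\big(\{\!\{(\sigma(xu),Q_s^{G_m}(u))\mid u\in N(x)\cap[m]\}\!\}\big).
$$

The $Z_x$ are conditionally independent.

Replace the edge indicators at $x$ by Poisson$(d/n)$ variables, at a cost of at most $d^2/n$ in total variation. The preorders entering $Z_x$ then form a Poisson process on $\mathcal P$. As $G_m$ is $s$-good, its intensity $\Lambda$ satisfies $\Lambda(\mathcal U)\ge d'\nu(\mathcal U)$ for all up-sets. By the fractional form of Hall's theorem, the mass of $d'\nu$ can be moved upwards in $\mathcal P$ to give a measure that is at most $\Lambda$. Since $\Psi$ is monotone and $\nu$ is a fixed point, we obtain

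$$\Pr[Z_x\in\mathcal U\mid G_m]\ge\nu(\mathcal U)-d^2/n.$$

By Chebyshev's inequality, the following thus fails with probability $O(1/k)$.

- (a) If $S_m<\infty$, then for every $\mathcal U$, the fraction of new vertices with $Q_{S_m+1}\in\mathcal U$ in $G_{m+k}$ is at least $\nu(\mathcal U)-\kappa$.

Now condition instead on the isomorphism type of $G_{m+k}$. By exchangeability, the new vertices form a uniform $k$-subset of its vertices. So the following also fails with probability $O(1/k)$.

- (b) If $S_{m+k}<\infty$, then for every $\mathcal U$, the fractions of new vertices and of all vertices with $Q_{S_{m+k}+1}\in\mathcal U$ in $G_{m+k}$ differ by at most $\kappa$.

If (a) and (b) hold and $S_{m+k}=S_m=s<\infty$, then $G_{m+k}$ is $(s+1)$-good by the choice of $\kappa$. This is a contradiction, so (3) follows.

Split the interval from $\lceil\beta_1n\rceil$ to $M$ into blocks of length $k$. By (3) and Markov's inequality, with probability at least $1-2A/k$, the event in (3) occurs for at most half of the blocks. In that case,

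$$S_M\ge\varepsilon n,\qquad\text{where }\varepsilon=(\beta_2-\beta_1)/(3k).$$

*Step 2: Quiet iterations.* Condition on a graph $G_M$ with $S_M\ge\varepsilon n$, at most $dn$ edges, and maximum degree at most $\ln n$. The last two properties fail with probability $o(1)$. From now on, $Q$ denotes messages in $G_M$, and $\widetilde Q$ denotes messages in $G_{\lfloor\lambda n\rfloor}$.

A *defect at time $s$* is a tuple $(u,v,a,b)$ such that $uv$ is an edge of $G_M$ and

$$(a,b)\in Q_s(u\to v)\setminus Q_{s+1}(u\to v).$$

Its *host* is $u$. Each tuple is a defect at most once. So there are at most $2dr^2n$ defects in total, and each vertex hosts at most $r^2\ln n$ of them.

Let $D=\lceil8dr^2/\varepsilon\rceil$. At least $\varepsilon n/2$ of the times $s\le\varepsilon n-1$ have at most $D$ defects. Each of these times shares a host with at most $Dr^2\ln n$ others. Hence, for any fixed $J$ and large $n$, we can select $J$ of them with pairwise disjoint sets of hosts. Let $B$ be the union of these sets, so that $|B|\le JD$.

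*Step 3: Repairs.* A defect $(u,v,a,b)$ at time $s$ is *repaired* if there is a path $u,x,w$, with $M<x\le\lambda n$ and $w\in[M]\setminus\{u\}$, such that

$$\sigma(ux)=a,\qquad\sigma(xw)=b,\qquad(a,b)\in Q_{s+1}(w).$$

Suppose that all defects at a selected time $s$ are repaired. We show by induction on $j$ that $\widetilde Q_j(u\to v)\supseteq Q_s(u\to v)$ for all directed edges of $G_M$. This is clear for $j=0$.

If it holds for $j$, then $\widetilde Q_{j+1}(w\to z)\supseteq Q_{s+1}(w\to z)$ for all $w\in[M]$ and all vertices $z$. It remains to recover the defects. Along a repairing path, we obtain successively

$$
(a,b)\in\widetilde Q_{j+1}(w\to x),\qquad(b,a)\in\widetilde Q_{j+2}(x\to u),\qquad(a,b)\in\widetilde Q_{j+3}(u\to v).
$$

Since $\widetilde Q_{j+3}\subseteq\widetilde Q_{j+1}$, the induction is complete. It follows that $\widetilde Q_\infty(u)\supseteq Q_{s+1}(u)$ for all $u\in[M]$. As $G_M$ is $(s+1)$-good, the conclusion of the lemma holds.

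*Step 4: Some selected time is repaired.* Fix a selected time $s$ and relations $a\ne b$. The up-set $\{Q\mid(a,b)\in Q\}$ has $\nu$-measure $y(d')>0$. So at least $\beta y(d')n-JD$ vertices $w\in[M]\setminus B$ satisfy $(a,b)\in Q_{s+1}(w)$.

Expose the edges between $(M,\lambda n]$ and $[M]\setminus B$. With probability $1-o(1)$, for all choices of $s,a,b$, at least $\gamma n$ vertices $x\in(M,\lambda n]$ have an edge of relation $b$ to such a vertex $w$. Here, $\gamma>0$ does not depend on $J$. For each selected time, assign pairwise disjoint sets of $\lfloor\gamma n/D\rfloor$ suitable vertices $x$ to its defects.

Now expose the edges between $(M,\lambda n]$ and $B$. The host of a defect has an edge of the required relation to the assigned set with probability at least $\eta=1-e^{-\gamma d/(2rD)}$. All these events concern disjoint sets of vertex pairs, so they are independent. Altogether, the conclusion of the lemma fails with probability at most

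$$2A/k+(1-\eta^D)^J+o(1).$$

Let $n\to\infty$, then $J\to\infty$, and finally $k\to\infty$. ∎

*Proof of the second item of Theorem 2.* Apply Lemma 9 with some $d'\in(d_r,d)$ and $\lambda<1$. The cyclic preorders form an up-set. Considering the arcs $1\to2$ and $2\to1$ shows that its $\nu$-measure is at least $(1-e^{-d'y(d')/r})^2>0$.

So for some $\delta>0$, with high probability, $G'=G_{\lfloor\lambda n\rfloor}$ has at least $\delta n$ vertices $v$ with cyclic $Q_\infty(v)$, and at most $dn$ edges. At least $\delta n/2$ of these vertices have degree at most $\Delta=\lceil4d/\delta\rceil$.

For such a vertex $v$, greedily choose numbers $k_w\in\{0,\dots,\Delta\}$ for its neighbors $w$, so that the values $\deg_{G'}(w)+k_w$ are distinct. Now add the remaining vertices. With probability bounded away from zero, $v$ gains no neighbor and each $w$ gains exactly $k_w$. By monotonicity and Lemma 7(3), $v$ is then not $2$-determined. Hence the expected number of vertices that are not $2$-determined is $\Omega(n)$. ∎

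### B.5 Proof of Theorem 3

Throughout, $d=\sqrt{cr}$ with $c$ fixed and $r\to\infty$. Let $K_s=|L_s(u)|-1$ for a child $u$ of the root of $\mathcal T_d$. By symmetry, given $K_s$ and the relation $a$ of the parent edge, the list consists of $a$ and a uniform $K_s$-subset of $[r]\setminus\{a\}$.

The law of $K_{s+1}$ is therefore obtained from that of $K_s$ by the following operation $K\mapsto K'$. Take Poisson$(d)$ many edges with independent uniform relations. Give them independent lists of the above form, each with its own copy of $K$. Let $K'$ be the number of relations other than $1$ from which $1$ is reachable in the exchange digraph.

This operation preserves stochastic order. Also, $K'$ is at most the number of edges, so $\mathbb E K'^2=O(d^2)$.

We say that $K$ has *type* $(p,q)$ if $\mathbb EK^2=O(d^2)$ and $K/d$ converges in distribution to $q$ times a Bernoulli$(p)$ variable.

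**Lemma 10.** *If $K$ has type $(p,q)$, then $K'$ has type $\big(\theta(cpq),\ p\,\theta(cpq)\big)$.*

*Proof.* We use an exploration known from epidemics and bootstrap percolation (Scalia-Tomba, 1985; Janson et al., 2012). Let $h(j)$ be the probability that a uniform $K$-subset of $[r-1]$ meets $[j]$. The out-neighborhoods of the relations are independent and exchangeable. Each meets a given set of $j$ other relations with probability

$$f(j)=1-e^{-dh(j)/r}.$$

The increment $h(j+1)-h(j)$ is the probability of containing one given element and avoiding $j$ others. Hence $h$ is concave, and so is $f$.

Explore backwards from relation $1$. In each step, process one discovered relation and discover all its in-neighbors. Given the past, each undiscovered relation is discovered in step $j$ independently with probability $(f(j)-f(j-1))/(1-f(j-1))$. We may therefore take independent variables $\xi_2,\dots,\xi_r$ with $\Pr[\xi_a\le j]=f(j)$ and write

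$$
K'+1=\min\{j\ge1\mid X(j)<j\},\qquad X(j)=|\{a\mid\xi_a\le j\}|,
$$

where $X(r)=X(r-1)$. The variable $X(j)$ is binomial with mean $(1+o(1))\,d\,h(j)$. Put $m=cpq$.

For fixed $j$, inclusion–exclusion gives

$$h(j)=\frac{j\,\mathbb EK}{r-1}+O\Big(\frac{\mathbb EK^2}{r^2}\Big).$$

The bound on the second moment gives $\mathbb EK/d\to pq$, and so $\mathbb EX(j)\to mj$. Thus, any fixed number of increments of $X$ converge jointly to independent Poisson$(m)$ variables. For fixed $j_0$, it follows that $\Pr[K'+1\le j_0]$ converges to the probability that a Poisson$(m)$ branching process has at most $j_0$ individuals. As $j_0\to\infty$, this tends to $1-\theta(m)$. If $m\le1$, we are done.

Let $m>1$. For fixed $x>0$,

$$\mathbb EX(\lfloor xd\rfloor)/d\ \longrightarrow\ g(x)=p\,(1-e^{-cqx}).$$

With $q'=p\,\theta(m)$, we have $g(x)>x$ for $0<x<q'$, and $g(x)<x$ for $x>q'$. Fix a small $\varepsilon>0$. By Chebyshev's inequality at $j=\lfloor(q'+\varepsilon)d\rfloor$, we have $K'\le(q'+\varepsilon)d$ with probability tending to one.

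By concavity, there is $\eta>0$ such that, for large $r$, we have $\mathbb EX(j)\ge(1+\eta)j$ for all $j\le(q'-\varepsilon)d$. Chernoff's bound yields

$$
\Pr[j_0<K'+1\le(q'-\varepsilon)d]\le\sum_{j>j_0}\exp\Big(-\frac{\eta^2j}{2(1+\eta)}\Big).
$$

This tends to zero as $j_0\to\infty$, which proves the lemma. ∎

*Proof of Theorem 3.* **Below $c_*$.** Let $c<c_*$. The variable $K_1$ is binomial with parameters $r-1$ and $1-e^{-d/r}$, so it has type $(1,1)$. By Lemma 10, each $K_s$ has a type $(p_s,q_s)$. The map in that lemma is monotone and continuous, so these types decrease to a fixed point $(p,q)$. It satisfies $q=p^2$ and $p=\theta(cp^3)$, and therefore

$$p=1-e^{-cp^4}.$$

If $p>0$, then $x=cp^4$ gives $c=x/(1-e^{-x})^4\ge c_*$. Hence $p=0$, and we can fix $s$ with $cp_sq_s<1/2$. As $r\to\infty$,

$$\mu_s=\frac{d\,\mathbb EK_s}{r-1}\longrightarrow cp_sq_s.$$

So $\mu_s<1-d/r$ for large $r$. By (1), we get $y(d)=0$, and thus $d_r\ge\sqrt{cr}$.

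**Above $c_*$.** Let $c>c_*$, let $x$ attain the minimum defining $c_*$, and put $p=1-e^{-x}$. Then $1-e^{-cp^4}>p$, which means that $\theta(cp^3)>p$. In particular, $cp^3>1$.

Let $K^\circ$ equal $\lfloor p^2d\rfloor$ with probability $p$, and zero otherwise. It has type $(p,p^2)$. By Lemma 10, both coordinates of the type of $(K^\circ)'$ are strictly larger. So for all large $r$, the variable $(K^\circ)'$ stochastically dominates $K^\circ$. Since $K_0=r-1$ dominates $K^\circ$, so does every $K_s$, and so does their limit. Hence $y(d)>0$ and $d_r\le\sqrt{cr}$. This proves that $d_r^2/r\to c_*$.

**Almost all vertices.** For $c>c_*$, we next show that $Q_\infty(o)$ is cyclic with probability tending to one. By domination, we may replace the list sizes of the children by copies of $K^\circ$. Then, with high probability, $(1+o(1))pd$ distinct relations are carried by a child edge with a nontrivial list. Choose one such edge for each of them.

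Except with probability $e^{-\Omega(d)}$, each chosen list can be coupled to contain a binomial random subset of the other relations of density $(1-\varepsilon)p^2d/r$. So on the chosen relations, the exchange digraph contains a binomial random digraph with mean out-degree $(1-\varepsilon+o(1))cp^3$. For small $\varepsilon$, this exceeds a constant greater than one. Such a digraph has a strong component of linear size with high probability (Karp, 1990), and hence a cycle.

Finally, choose $c'\in(c_*,c)$, and apply this observation and Lemma 9 with $d'=\sqrt{c'r}$ and $\lambda=1$. We obtain

$$\liminf_{r\to\infty}\liminf_{n\to\infty}\Pr[Q_\infty(v)\text{ is cyclic}]\ge\sqrt{c'/c}.$$

For $d\le r$, the largest point probability of a vector of $r$ independent Poisson$(d/r)$ variables is $e^{-d}$. Local convergence therefore gives

$$
\lim_{n\to\infty}\Pr[\text{two neighbors of }v\text{ have the same palette}]\le\tfrac12d^2e^{-d}.\tag{4}
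$$

The result follows from Lemma 7(3) by letting $c'\uparrow c$. ∎

## C Missing Proofs in Section 4

*Proof of Theorem 4.* Put $\rho=d/r$. Since $d<d_r\le r$, we have $\rho<1$ and $\mu_s\to0$. By (1), all $\mu_s$ are positive and

$$\mu_{s+1}=\rho\,\mu_s\,(1+O(\mu_s)).$$

Thus $\mu_s$ decays geometrically, and the product of the factors $1+O(\mu_s)$ converges to a positive limit. It follows that $\mu_s=\Theta(\rho^s)$. Here and below, implicit constants depend only on $d$ and $r$.

The definition of $\alpha$ says that $d^t\rho^{2(T-t)}=\rho^{2(T-\alpha t)}$. Hence (2) gives $1-\pi(T,t)=O(\rho^{2(T-\alpha t)})$, which proves the first item.

For the second item, call a vertex $u$ of depth $t-2$ in $\mathcal T_d$ *switchable* if the following hold.

- It has exactly two children $w_1$ and $w_2$, attached by relations $1$ and $2$, respectively.
- The vertex $w_1$ has exactly one child $x_1$. It is attached by relation $2$, and $1\in L_{T-t}(x_1)$.
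- The vertex $w_2$ has exactly two children. One of them, $x_2$, is attached by relation $1$, and $2\in L_{T-t}(x_2)$.

Exchange relations $1$ and $2$ along the path $x_1,w_1,u,w_2,x_2$. By Lemma 7(1), this extends to a retyping whose other changes lie below $x_1$ and $x_2$.

Consider the number of walks of length $t$ from the root whose $(t-1)$-th edge has relation $1$. It is a function of $C_{\mathsf R}^{(t)}(o)$, because this color determines, by induction, the number of walks with any given sequence of $t$ relations. The only changed edges that a walk can use within $t-1$ steps are $uw_1$ and $uw_2$, and it must reach them along the shortest path. So the number changes by $\deg w_2-\deg w_1=1$. Hence the root is not $(T,t)$-determined if some vertex is switchable.

Let $Z_j$ be the size of generation $j$. Given the first $t-2$ generations, the vertices of depth $t-2$ are switchable independently, each with probability $\Omega(y_{T-t}^2)=\Omega(\rho^{2(T-t)})$. Put $W=\inf_jZ_j/d^j$. If $T\le\alpha t-A$, then for some $\gamma=\gamma(d,r)>0$,

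$$\pi(T,t)\le\mathbb E\exp(-\gamma\rho^{-2A}W).$$

Almost surely on survival, $Z_j/d^j$ has a positive limit (Kesten and Stigum, 1966), and so $W>0$. The right-hand side therefore tends to $1-\theta(d)$ as $A\to\infty$. ∎

*Proof of Theorem 5.* By conditioning on its randomness, we may assume that the procedure is deterministic. Let $E$ be the edge set, let $\bar m=\mathbb E|E|=(n-1)d/2$, and let $\mathsf H$ denote entropy in nats. We bound $\mathsf H(\sigma\mid E,\mathsf{pal})$ from both sides.

A nonnegative integer variable of mean at most $x$ has entropy at most

$$(1+x)\ln(1+x)-x\ln x\le x\ln(e/x)+x^2.$$

Apply this with $x=d/r$ to the $nr$ palette entries. Since $\mathsf H(\sigma\mid E)=\bar m\ln r$, we obtain

$$
\mathsf H(\sigma\mid E,\mathsf{pal})\ \ge\ \bar m\ln r-nd\ln(er/d)-nc\ =\ \bar m\,(\ln c-2-o(1)).\tag{5}
$$

Let $B$ be the set of vertices at which the guess is wrong or two neighbors have the same palette. For $v\notin B$, the guess reveals the relation of every edge at $v$. For any edge $e$, let $k_e\geq 1$ be the number of relations that occur in the palettes of both endpoints. Describing first $B$ and then the relations of the edges inside $B$ gives

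$$
\mathsf H(\sigma\mid E,\mathsf{pal})\le n\ln2+\mathbb E\sum_{e\in E,\ e\subseteq B}\ln k_e.
$$

Given an edge and its relation, each other relation occurs at both endpoints with probability at most $(d/r)^2$. Hence $\mathbb E\sum_{e\in E}(k_e-1)\le c\bar m$. Let $z\bar m$ be the expected number of edges inside $B$. Jensen's inequality yields

$$
\mathsf H(\sigma\mid E,\mathsf{pal})\le n\ln2+\bar m\,z\ln(1+c/z).\tag{6}
$$

On $[0,1]$, the function $z\ln(1+c/z)$ increases continuously and strictly from $0$ to $\ln(1+c)$. Since $n=o(\bar m)$ as $r\to\infty$, inequalities (5) and (6) imply that $z\ge q(c)-o(1)$. On the other hand,

$$
2z\bar m\le\mathbb E\sum_{v\in B}\deg v\le d\,\mathbb E|B|+n\,\mathbb E|\deg v-d|=d\,\mathbb E|B|+O(n\sqrt d).
$$

Thus $\mathbb E|B|\ge(q(c)-o(1))n$. By (4), repeated palettes account for only $o(n)$ of these vertices in expectation. The remaining ones are wrong guesses.

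Finally, for fixed $z<1$, we have $z\ln(1+c/z)=z\ln c+O(1)<\ln c-2$ for large $c$. Hence $q(c)\to1$. ∎
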